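# ℓ_p Adversarial Robustness Certificates under Generalized Gaussian Noise: A Three-Ball Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing has tight certificates for ℓ_1 under Laplace noise and for ℓ_2 under Gaussian noise. Teng et al. (2019) asked for a theorem that covers ℓ_p under the noise density proportional to $\exp(-\|x\|_p^p)$. The natural candidate for the radius is the one-dimensional quantile of the top-class probability $P_A$. We prove that this is the tight binary certificate, in every dimension, in the following regimes: for each $1<p<2$, when $P_A$ is close enough to $1$ or to $1/2$; and for each compact range of $P_A$ in $(1/2,1)$, when $p\in[1,2]$ is close enough to $1$ or to $2$. The thresholds are independent of the dimension but not explicit, and the remaining parameters are left open. For all $1\le p\le2$ and all $P_A>1/2$ we give an explicit dimension-free certificate, which is asymptotically optimal as $P_A\to1$. A version holds for every norm satisfying Clarkson's inequality. For uniform noise on an ℓ_p ball, $1\le p\le 2$, we obtain the tight multi-class certificate at every confidence level.

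## 1 Introduction

A smoothed classifier returns the label that a base classifier outputs most often under input noise. A certificate turns the probability $P_A$ of that label into a radius within which the prediction cannot change. For one fixed perturbation, the Neyman–Pearson lemma identifies the worst base classifier. The hard part is to identify the worst perturbation.

For Gaussian noise and ℓ_2, all directions are equivalent (Cohen et al., 2019). For Laplace noise and ℓ_1 they are not, and Teng et al. (2019) showed that a coordinate axis is worst. They proposed that both results belong to one theorem, in which ℓ_p is paired with the generalized Gaussian distribution of the same exponent $p$. This pairing is attractive at high confidence. With $y=-\log[2(1-P_A)]$, the candidate radius grows like $y^{1/p}$, whereas the Gaussian radius grows like $y^{1/2}$.

The usual route would be to show that the axis is worst along the entire Neyman–Pearson curve, a property that can be propagated one coordinate at a time. For $1<p<2$ this property is false. The axis is beaten at every level slightly below $1/2$ (Appendix E), and a binary certificate needs the level $1/2$ itself.

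We use a symmetry that is available at exactly this level. It bounds the certificate by the overlap of *three* densities, centered at $-\delta$, $0$ and $\delta$. This overlap is log-concave in its parameters, so tools from convex geometry apply. The results, all for $1\le p\le2$, are as follows.

- An explicit dimension-free certificate for every norm satisfying Clarkson's inequality, including ℓ_p and Schatten norms. Its ℓ_p refinement recovers the Laplace certificate at $p=1$ (Theorem 1).
- Two equal ℓ_p balls at a given ℓ_p distance overlap least when the shift is along an axis. This gives the tight multi-class certificate for uniform noise on the ball (Theorem 2).
- The proposed generalized Gaussian certificate is exactly tight, in all dimensions, at high confidence, at low confidence, and, on compact confidence ranges, for $p$ near $1$ or $2$ (Theorem 3).

We believe that the last statement holds for all $p\in[1,2]$ and all $P_A>1/2$, but we have not proved this.

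## 2 Related Work

**Exact certificates.** Tight smoothing certificates are known for ℓ_2 (Cohen et al., 2019), ℓ_0 (Lee et al., 2019) and ℓ_1 (Teng et al., 2019). The closest general result is due to Yang et al. (2020). For even, log-concave i.i.d. noise with marginal c.d.f. $F$, the tight ℓ_1 radius is $F^{-1}(P_A)$; see also Awan & Dong (2022). In the regimes of Theorem 3, we replace that ℓ_1 ball by the ℓ_p ball of the same radius, which reaches $d^{1-1/p}$ times farther along a diagonal.

**Conservative certificates.** Differential privacy and divergence bounds apply to many distributions, but are generally not tight (Lecuyer et al., 2019; Dvijotham et al., 2020; Hayes, 2020). For $p>2$, certified radii must decay with the dimension (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020).

**Generalized Gaussian noise.** Zhang et al. (2026) note that for $p\ne2$ the privacy loss depends on how a shift is distributed among coordinates. Rinberg et al. (2025) state that privacy accounting reduces to one dimension for $p\le2$. Read as a claim about the full privacy curve, this conflicts with Appendix E, and we do not use it.

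**Convex geometry.** Bounds on the measure of a translated set are called shift inequalities (Bobkov, 1999). We borrow the convex ordering that Barthe & Naor (2002) used for projections of ℓ_p balls. The infinitesimal case of our overlap inequality follows from their work. We also adapt the comparison between the peak and the variance of a density (Hensley, 1980).

## 3 Preliminaries

**Definition 1 (Generalized Gaussian distribution).** *Given a norm on $\mathbb R^d$, $p\ge1$ and $\lambda>0$, let $\mathcal G_p(\lambda)$ have density proportional to $\exp(-\|x/\lambda\|^p)$. For the ℓ_p norm and $\lambda=1$, the coordinates are independent with density $\phi(t)=e^{-|t|^p}/(2\Gamma(1+1/p))$. We write $F_p$ for its c.d.f. and $\bar F_p=1-F_p$.*

For a deterministic or random base classifier $f$ and noise $X$, the smoothed classifier is $g(x)=\arg\max_c\mathbb P(f(x+X)=c)$. By scaling, all proofs take $\lambda=1$. Define

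$$q(\delta)=\inf\{\mathbb E\,h(X-\delta)\;:\;h:\mathbb R^d\to[0,1],\ \mathbb E\,h(X)\ge\tfrac12\}.$$

Suppose $\mathbb P(f(x+X)=c_A)\ge P_A$. Taking $h(z)=\mathbb P(f(x+\delta+z)\ne c_A)$ shows that

$$q(\delta)>1-P_A\quad\Longrightarrow\quad g(x+\delta)=c_A.\tag{1}$$

Let $X\sim\mathcal G_p(1)$, $U(x)=\|x\|^p$ and $u=U(\delta)$. We split the log-likelihood ratio as $U(x+\delta)-U(x)=u+O(x)-D(x)$, where

$$O(x)=\frac{U(x+\delta)-U(x-\delta)}2,\qquad D(x)=U(x)+u-\frac{U(x+\delta)+U(x-\delta)}2 .$$

The function $O$ is odd and $D$ is even. The norm *satisfies Clarkson's inequality* with exponent $p$ if $D\ge0$ for all $x$ and $\delta$. For $1\le p\le2$ this holds for ℓ_p (Clarkson, 1936) and for the Schatten $p$-norm (McCarthy, 1967). Set

$$\Psi(a)=\mathbb E\,e^{-(|O(X)+a|-D(X))_+},\qquad \Omega(\delta)=\Psi(0).$$

If $\mu$ is the density of $X$, then $\Omega(\delta)=\int\min\{\mu(x),e^u\mu(x+\delta),e^u\mu(x-\delta)\}\,dx$. Each superlevel set of this integrand is an intersection of three balls. The following lemma is proved in Appendix A.

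**Lemma 3.1 (Three-ball lemma).** *If the norm satisfies Clarkson's inequality with exponent $p$, then:*

1. *$2q(\delta)\ge e^{-u}\,\Omega(\delta)$.*
2. *$\Psi$ is even, and $\Psi(a)\le\Omega(\delta)$ for all $a$.*
3. *$2q(t\delta)\ge(2q(\delta))^t$ for $0\le t\le1$.*

## 4 Main Results

### 4.1 Robustness certificates for general cases

**Theorem 1.** *Let $1\le p\le2$, let the norm satisfy Clarkson's inequality with exponent $p$, and let $X\sim\mathcal G_p(\lambda)$. Suppose $\mathbb P(f(x+X)=c_A)\ge P_A\in(\frac12,1)$, and put $y=-\log[2(1-P_A)]$.*

*(a) We have $g(x+\delta)=c_A$ whenever $\|\delta\|<\lambda\,(y-\log(1+y))^{1/p}$.*

*(b) For the ℓ_p norm, the same holds whenever $\|\delta\|_p<\lambda r$, where*

$$r^p+\log\Big(1+(2^p-2)\sqrt{3/p}\;r^{p/2}\Big)=y.\tag{2}$$

**Some remarks.**

1. At $p=1$, Eqn. (2) gives $r=y$, the certificate of Teng et al. (2019).
2. No ℓ_p certificate based on $P_A$ alone can exceed $\lambda F_p^{-1}(P_A)\le\lambda y^{1/p}$ (Theorem 3). Both radii are therefore optimal up to a factor tending to $1$ as $P_A\to1$, uniformly in $d$.

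**Proof sketch.** (Full proof in Appendix B.) The function $\Psi$ has integral at least $2$ and peaks at the origin. A bound on its spread therefore gives a lower bound on $\Omega$. Part (a) uses an exponential moment and part (b) uses the variance.

### 4.2 Tight robustness certificates for uniform noise

Generalized Gaussians are mixtures of uniform distributions on balls. For a single ball we determine the worst direction at every confidence level.

**Theorem 2.** *Let $1\le p\le2$ and let $K$ be the ℓ_p ball of radius $\lambda$ in $\mathbb R^d$. For every $\delta$,*

$$\operatorname{vol}\big(K\cap(K+\delta)\big)\ \ge\ \operatorname{vol}\big(K\cap(K+\|\delta\|_pe_1)\big).\tag{3}$$

*Let $X$ be uniform on $K$. Suppose $c_A$ has probability at least $P_A$ at $x$, and every other class has probability at most $P_B<P_A$. Then $g(x+\delta)=c_A$ whenever*

$$\|\delta\|_p<2\lambda\Big[I^{-1}\Big(\frac{P_A-P_B}2\Big)\Big]^{1/p},$$

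*where $I$ is the c.d.f. of $\mathrm{Beta}(\frac1p,1+\frac{d-1}p)$. No larger radius is valid, provided $P_A+P_B\le1$ and there are enough labels to carry the remaining probability.*

**Proof sketch.** (Full proof in Appendix C.) We cut the ball into chords parallel to $\delta$. As the ball grows, a chord of a given length lengthens at least as fast as an axis-parallel chord of that length.

### 4.3 Tight robustness certificates for the binary case

**Theorem 3.** *Let $1\le p\le2$, let $X\sim\mathcal G_p(\lambda)$ for the ℓ_p norm, and suppose $\mathbb P(f(x+X)=c_A)\ge P_A\in(\frac12,1)$. Put*

$$R=\lambda F_p^{-1}(P_A).$$

*Then $g(x+\delta)=c_A$ for all $\|\delta\|_p<R$, in every dimension, in each of the following cases.*

*(a) $1<p<2$ and $P_A\ge1-\eta_p$.*

*(b) $1<p<2$ and $P_A\le\frac12+\eta_p$.*

*(c) $P_A\in J$ and $2-\eta_J\le p\le2$.*

*(d) $P_A\in J$ and $1\le p\le1+\eta_J$.*

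*Here $J$ is any compact subset of $(\frac12,1)$. The constant $\eta_p>0$ depends only on $p$, and $\eta_J>0$ depends only on $J$.*

*Conversely, for all $p$, $d$ and $P_A$, there is a binary base classifier with top-class probability $P_A$ whose smoothed prediction changes at $x+R'e_1$ for every $R'>R$.*

**Proof sketch.** (Full proof in Appendix D.) Spreading $\delta$ over several coordinates can widen the odd part $O$, which helps the attacker. It also increases the even part $D$, which helps the defender. We show that the second effect wins.

At high confidence, the critical case has a bounded number of comparably large coordinates. It reduces to a lower bound on central sections of the ℓ_p ball. Near $p=2$, the chord argument of Theorem 2 gives a gain over the axis, and adding the third ball costs only an $O(2-p)$ fraction of that gain. Cases (b) and (d) combine an expansion near the axis with a strict gap away from it.

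### 4.4 Method comparison

Table 1: Binary certificates at scale $\lambda=1$.

| Source | Noise exponent | Norm | Radius | Status |
|---|---|---|---|---|
| Teng et al. | $1$ | ℓ_1 | $y$ | tight |
| Cohen et al. | $2$ | ℓ_2 | $F_2^{-1}(P_A)$ | tight |
| Yang et al. | $p$ | ℓ_1 | $F_p^{-1}(P_A)$ | tight |
| Theorem 1(b) | $p\in[1,2]$ | ℓ_p | Eqn. (2) | valid for all $P_A>1/2$ |
| Theorem 3 | $p\in[1,2]$ | ℓ_p | $F_p^{-1}(P_A)$ | tight in cases (a)–(d) |

As an illustration of the remaining gap, take $p=3/2$ and $P_A=0.9,\ 0.99,\ 0.999$. Eqn. (2) gives radii of about $0.91,\ 2.00,\ 2.90$. The upper bounds $F_p^{-1}(P_A)$ are about $1.06,\ 2.15,\ 3.04$.

## 5 Conclusion

Comparing three densities isolates the one level of the Neyman–Pearson curve that a binary certificate needs. This gives explicit dimension-free certificates throughout the range between Laplace and Gaussian noise, and the exact radius in the four regimes of Theorem 3.

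The remaining values of $(p,P_A)$ are open. By Lemma 3.1, it would suffice to prove that $\Omega$ is minimized on each ℓ_p sphere at a coordinate vector. That statement is the three-ball analogue of Eqn. (3).

## A Proof of Lemma 3.1 and One-Dimensional Estimates

We use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Proof of Lemma 3.1.**

1. Let $\mathbb E h(X)\ge\frac12$. Then

$$e^u\,\mathbb E h(X-\delta)=\mathbb E[h\,e^{D-O}]\ge\tfrac12-H,\qquad H=\mathbb E(1-e^{D-O})_+ .$$

Replacing $X$ by $-X$ gives $H=\mathbb E(1-e^{D+O})_+$. Since $D\ge0$, at most one of $D-O$ and $D+O$ is negative. Hence $2H=\mathbb E(1-e^{D-|O|})_+=1-\Omega(\delta)$.

2. Up to normalization,

$$\Psi(a)=\int\exp\big(-\max\{U(x),\ U(x+\delta)-u+a,\ U(x-\delta)-u-a\}\big)\,dx .$$

This function is even and log-concave, so it is largest at $0$.

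3. Let $N(\delta,k)=\int\min\{\mu(x+\delta),k\mu(x)\}\,dx$. The Neyman–Pearson lemma gives $q(\delta)=\max_{k>0}[N(\delta,k)-k/2]$, and $N$ is log-concave in $(\delta,\log k)$. Take a maximizing $k$. Since $N(0,1)=1$, Hölder's inequality gives

$$N(t\delta,k^t)\ge\big(q(\delta)+\tfrac k2\big)^t\big(\tfrac12+\tfrac12\big)^{1-t}\ge\tfrac12(2q(\delta))^t+\tfrac12k^t.\qquad\square$$

**Notation for ℓ_p.** By symmetry, assume $\delta=(s_1,\dots,s_d)$ with $s_1\ge s_2\ge\dots\ge0$. Let $V(x)=|x|^p$ and

$$o_t(x)=\frac{V(x+t)-V(x-t)}2,\qquad \Delta_t(x)=V(x)+V(t)-\frac{V(x+t)+V(x-t)}2,$$

$$m_t(x)=\operatorname{sgn}(x)\big[(|x|+t)^p-|x|^p-t^p\big].$$

Then $O=\sum_i o_{s_i}(X_i)$ and $D=\sum_i\Delta_{s_i}(X_i)$. Put $M=\sum_i m_{s_i}(X_i)$. Direct substitution gives

$$o_t(x)-\Delta_t(x)=m_t(x)-2\Delta_t(x)\mathbf 1\{x<0\}\le m_t(x).\tag{4}$$

Applying this at $X$ and at $-X$ yields $|O|-D\le|M|$. Therefore

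$$\Omega(\delta)\ge\mathbb E e^{-|M|}.\tag{5}$$

For the rest of this section let $1<p\le2$. Since $V''$ is even and nonincreasing on $(0,\infty)$,

$$V'(z+t)-V'(z-t)\le2V'(t)\qquad(z\in\mathbb R,\ t\ge0).\tag{6}$$

Thus $0<\partial_xo_t\le V'(t)$ and $\partial_t\Delta_t\ge0$ for $t>0$. Both $|o_t(x)|$ and $\Delta_t(x)$ are symmetric in $t$ and $|x|$. Using convexity of $V$ for the last inequality, we obtain

$$|m_t(x)|\le|o_t(x)|\le p\min\{t^{p-1}|x|,\ t|x|^{p-1}\},\qquad (2-2^{p-1})\min\{t,|x|\}^p\le\Delta_t(x)\le t^p.\tag{7}$$

Each of $m_t$ and $o_t\pm\Delta_t$ has derivative at least $p(p-1)t(|x|+t)^{p-2}$. Also $\phi(x)(|x|+t)^{2-p}\le2(1+t)$. So each of these functions of $X_1$ has density at most

$$\bar\rho(t)=\frac{2(1+t)}{(p-1)t}.\tag{8}$$

On the axis, the overlap is

$$\Omega_0(r):=\Omega(re_1)=\mathbb E e^{-|m_r(X_1)|}=2e^{r^p}\bar F_p(r)\le1 .$$

It satisfies

$$-\Omega_0'(r)=2\phi(0)-V'(r)\Omega_0(r)=2e^{r^p}\int_r^\infty(V'(x)-V'(r))\phi(x)\,dx>0.\tag{9}$$

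In particular, $\Omega_0$ is decreasing and $\Omega_0(r)\le2\phi(0)/V'(r)$.

## B Proof of Theorem 1

**(a)** We have $\int_0^\infty\Psi=1+\mathbb ED\ge1$ and $\Psi(a)\le\mathbb Ee^{D-O-a}=e^{u-a}$. Put $z=u-\log\Omega(\delta)$. By Lemma 3.1(2),

$$1\le\int_0^\infty\min\{\Omega(\delta),e^{u-a}\}\,da=\Omega(\delta)(1+z).$$

This says that $z-\log(1+z)\le u$. If $u<y-\log(1+y)$, it follows that $z<y$. Lemma 3.1(1) then gives $q(\delta)\ge e^{-z}/2>1-P_A$, and Eqn. (1) applies.

**(b)** We first show that

$$|m_t(x)|\le(2^p-2)(t|x|)^{p/2}.\tag{10}$$

By homogeneity, this is the inequality $(2\cosh v)^p-2\cosh pv\le2^p-2$ for $v\ge0$. Equality holds at $v=0$. The left side has derivative $2p[(2\cosh v)^{p-1}\sinh v-\sinh pv]$. This is nonpositive, because concavity of $p\mapsto\log\sinh pv$ gives $\sinh pv\ge(\sinh v)^{2-p}(\sinh2v)^{p-1}$.

Since $\mathbb E|X_1|^p=1/p$, Eqn. (10) gives $\mathbb EM^2\le(2^p-2)^2u/p$.

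Let $\psi(a)=\mathbb Ee^{-|M+a|}$. The functions $V\pm m_t$ are convex. Indeed, $m_t=0$ for $p=1$. For $p>1$ they are $C^1$, and $|m_t''|\le V''$ away from $0$. Up to normalization,

$$\psi(a)=\int e^{-\max\{U+M+a,\ U-M-a\}}\,dx,$$

so $\psi$ is even and log-concave. Moreover, $e^a\psi(a)$ is nondecreasing, $\int_0^\infty\psi=1$, and $\int_0^\infty a^2\psi=2+\mathbb EM^2$.

Write $\psi(0)=1/(1+b)$ with $b\ge0$, and let $\psi_*(a)=e^{-(a-b)_+}/(1+b)$. This function also has integral $1$ on $[0,\infty)$. The ratio $\psi/\psi_*$ is at most $1$ on $[0,b]$ and nondecreasing afterwards. So $\psi-\psi_*$ changes sign at most once, from negative to positive. Hence

$$2+\mathbb EM^2\ge\int_0^\infty a^2\psi_*(a)\,da=2+\frac{b^2(1+b/3)}{1+b}\ge2+\frac{b^2}3 .$$

By Eqn. (5) and Lemma 3.1(1),

$$2q(\delta)\ge\frac{e^{-u}}{1+(2^p-2)\sqrt{3u/p}} .$$

The right side exceeds $e^{-y}$ when $u<r^p$. $\square$

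## C Proof of Theorem 2

We prove Eqn. (3) for $p>1$ and $d\ge2$. The case $p=1$ follows by continuity, and $d=1$ is trivial.

Fix $\theta$ with nonnegative coordinates and $\|\theta\|_p=1$. On a line in direction $\theta$, let $Q(t)=U(x+t\theta)$. This function is $C^1$, strictly convex and coercive. For $r>0$, let $[a,b]$ be its sublevel interval of length $2r$. Put $Q_*(r)=Q(a)=Q(b)$ and $\gamma(r)=V(r)-Q_*(r)$.

Implicit differentiation shows that $Q_*'(r)$ is the harmonic mean of $Q'(b)$ and $-Q'(a)$. It is therefore at most their arithmetic mean. With $z=x+\frac{a+b}2\theta$, we get

$$\gamma'(r)\ge\sum_i\theta_i\Big[V'(r\theta_i)-\frac{V'(z_i+r\theta_i)-V'(z_i-r\theta_i)}2\Big].\tag{11}$$

Every summand is nonnegative by Eqn. (6). So $\gamma$ is nondecreasing on every line.

Let $P(r,v)$ be the $(d-1)$-dimensional measure of the set of lines with $Q_*(r)<v$. Monotonicity of $\gamma$ shows that $\pi(r)=P(r,1+r^p)$ is nondecreasing. By homogeneity, $P(cr,c^pv)=c^{d-1}P(r,v)$. Hence, for $0<r<1$,

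$$P(r,1)=(1-r^p)^{(d-1)/p}\;\pi\big(r(1-r^p)^{-1/p}\big).$$

A chord of length $2t$ meets its translate by $2r\theta$ in length $2(t-r)_+$, and no chord has $t>1$. Thus, for $r<1$,

$$\frac{\operatorname{vol}(K\cap(K+2r\theta))}{\operatorname{vol}K}=\frac{\int_r^1P(t,1)\,dt}{\int_0^1P(t,1)\,dt}\ \ge\ \frac{\int_r^1(1-t^p)^{(d-1)/p}dt}{\int_0^1(1-t^p)^{(d-1)/p}dt}=1-I(r^p).$$

The inequality holds because reweighting by a nondecreasing function can only increase an upper tail. For $\theta=e_1$ the function $\pi$ is constant, so equality holds. For $r\ge1$ both overlaps vanish. This proves Eqn. (3).

A shift of norm $2r$ therefore changes each class probability by at most $I(r^p)$, which gives the certificate.

For tightness, take $x=0$ and $\delta=2re_1$, with $v=I(r^p)$ slightly above $(P_A-P_B)/2$. Label $K\setminus(K+\delta)$ with $c_A$ and $(K+\delta)\setminus K$ with $c_B$. Label the overlap so that $c_A$ and $c_B$ have probabilities $P_A$ and $P_B$ at $0$, and give the rest to other classes. At $\delta$, the two probabilities are $P_A-v<P_B+v$. $\square$

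## D Proof of Theorem 3

For the converse, let $f(z)=c_A$ if $z_1-x_1\le R$, and $f(z)=c_B$ otherwise.

By Eqn. (1) and Lemma 3.1(3), the certificate follows once we show

$$q(\delta)\ge\bar F_p(R)\qquad\text{whenever }\|\delta\|_p=R.\tag{$\star$}$$

By Lemma 3.1(1), the inequality $\Omega(\delta)\ge\Omega_0(R)$ implies $(\star)$. It is an equality for $p=1$, where $\Omega=1$. It is also an equality for $p=2$, by rotation invariance. So assume $1<p<2$.

Write $\theta=\delta/R$, $s=s_1$ and $w=1-\theta_1^p$. Let $O'$, $D'$ and $M'$ denote the sums defining $O$, $D$ and $M$, restricted to $i\ge2$. In D.2 and D.3, positive constants $c,C$ depend only on $p$. In D.4 and D.5 they depend only on $J$, and there $R$ lies in a fixed compact subset of $(0,\infty)$.

### D.1 Two auxiliary bounds

**Lemma D.1.** $\Omega(\delta)\ge\Omega_0(s)-\bar\rho(s)\,\mathbb EM'^2$.

*Proof.* Let $\rho$ be the density of $m_s(X_1)$, and let $\psi(a)=\mathbb Ee^{-|m_s(X_1)+a|}$. Then $\psi$ is even and $\psi''=\psi-2\rho\ge-2\bar\rho(s)$. Hence $\psi(a)\ge\Omega_0(s)-\bar\rho(s)a^2$. Now apply Eqn. (5). $\square$

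The next bound combines the ordering of Barthe & Naor (2002) with the differential method of Yang et al. (2020). Let $\Phi$ be the standard normal c.d.f.

**Lemma D.2.** *$q(\delta)\ge\Phi(-\kappa\|\delta\|_2)$, where $\kappa=\sqrt{2\pi}\,\phi(0)$.*

*Proof.* Let $Z$ be standard normal, and let $p'=p/(p-1)$. The variable $|V'(X_1)|$ has density proportional to $t^{p'-2}e^{-(t/p)^{p'}}$. Its mean is $2\phi(0)=\mathbb E|\kappa Z|$.

The log-ratio of this density to that of $|\kappa Z|$ is concave in $t^2$. So the difference of the densities has sign pattern $-,+,-$. For distributions with equal means, this pattern implies that the first gives a smaller expectation to every convex function (Karlin & Novikoff, 1963). This order is preserved by attaching random signs and by taking independent sums. Thus $S=\delta\cdot\nabla U(X)$ is dominated in convex order by $\sigma Z$, where $\sigma=\kappa\|\delta\|_2$.

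Let $v(t)=\mathbb Eh(X-t\delta)$. We may assume $0<v<1$. For every $a$,

$$-v'(t)=\mathbb E[h(X-t\delta)S]\le av(t)+\mathbb E(\sigma Z-a)_+ .$$

Choosing $a=-\sigma\Phi^{-1}(v(t))$ gives $(\Phi^{-1}\circ v)'\ge-\sigma$. Integrate over $[0,1]$. $\square$

### D.2 High confidence: case (a)

Suppose $\Omega(\delta)<\Omega_0(R)$ along a sequence with $R\to\infty$. The dimension may vary, and we pad vectors with zeros. We derive a contradiction.

Let $\tau=V'(s)$ and $G=\sum_{i\ge2}\min\{1,s_i^p\}$. Then $G>0$. Eqn. (7) gives

$$D'\ge c\sum_{i\ge2}\min\{1,s_i^p\}\mathbf 1\{|X_i|\ge1\},\qquad \mathbb E\,o_t(X_1)^2\le C\min\{1,t^p\}\max\{1,t\}^{2p-2}.\tag{12}$$

**Step 1: $G$ is bounded.** For $G,R\ge1$ we have $\sigma^2:=\mathbb EO^2\le CGR^{2p-2}$. If $G$ is large, Chebyshev's inequality shows that $D\ge cG$ and $|O|\le2\sigma$ hold together with probability at least $1/2$.

On this event, the integrand defining $\Psi(a)$ equals $1$ for all $a$ in an interval of length $2cG$. That interval lies in $\{|a|\le2\sigma+cG\}$. Integrating over this set and using Lemma 3.1(2) gives $2(2\sigma+cG)\,\Omega(\delta)\ge cG$. Hence

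$$\Omega(\delta)\ge c'\min\{1,\sqrt G\,R^{1-p}\}.$$

Since $\Omega_0(R)\le CR^{1-p}$, we conclude that eventually $G\le G_0$, where $G_0$ depends only on $p$.

Now $R^p\le(1+G_0)\max\{1,s^p\}$, so $s\to\infty$. Pass to a subsequence on which $s_i/s\to b_i$ for every $i$. Exactly $k$ of these limits are positive, for some $1\le k\le1+G_0$.

**Step 2: $k=1$ is impossible.** Define

$$\psi(a,b)=\mathbb Ee^{-(|m_s(X_1)+a|-b)_+}.$$

Applying Eqn. (4) to the first coordinate gives $\Omega(\delta)\ge\mathbb E\psi(O',D')$.

Let $\rho$ be the density of $m_s(X_1)$. For $|x|\le1$ we have $m_s'(x)\in[\tau-2,\tau]$. So, given a small $\zeta>0$, there is $\eta>0$ such that for large $s$,

$$|\tau\rho(v)-\phi(0)|\le\zeta\qquad\text{for }|v|\le2\eta\tau .$$

Let $|a|\le\eta\tau$. Values of $m_s(X_1)$ outside $[-2\eta\tau,2\eta\tau]$ contribute at most $e^{-\eta\tau}$ to $\psi(a,0)$. Hence $|\tau\psi(a,0)-2\phi(0)|\le3\zeta$ for large $s$. Since $\psi(\cdot,0)$ is even and $\partial_a^2\psi(a,0)=\psi(a,0)-2\rho(a)$, it follows that

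$$\tau\big(\psi(a,0)-\Omega_0(s)\big)\ge-6\zeta\min\{a^2,1\}.$$

Integrating only over $1\le|v+a|\le2$ also gives $\tau(\psi(a,b)-\psi(a,0))\ge c\min\{b,1\}$, with $c$ independent of $\zeta$.

For $|a|>\eta\tau$, we use $\psi\ge0$ and $\tau\Omega_0(s)\le2\phi(0)$. Altogether, for all $a\in\mathbb R$ and $b\ge0$,

$$\tau\big(\psi(a,b)-\Omega_0(s)\big)\ge c\min\{b,1\}-6\zeta\min\{a^2,1\}-\frac{Ca^2}{\eta^2\tau^2}.$$

Eqn. (12) and the bound $G\le G_0$ control the three terms at $(a,b)=(O',D')$:

- By independence, $\mathbb E\min\{D',1\}\ge1-\mathbb Ee^{-D'}\ge1-e^{-cG}\ge c'G$.
- We have $\mathbb E\min\{O'^2,1\}\le CG$. This is trivial if $G\ge1$, and otherwise $s_2<1$.
- Since $s_2/s\to0$, we have $\mathbb EO'^2=o(G\tau^2)$.

Thus $\tau(\Omega(\delta)-\Omega_0(s))\ge G(c''-C\zeta-o(1))$, which is positive for small $\zeta$. Since $\Omega_0(s)\ge\Omega_0(R)$, this is a contradiction.

**Step 3: $k\ge2$ is impossible.** Put $a_i=b_i^{p-1}$ for $i\le k$, so that $a_1=1$. Let $Z=\sum_{i=2}^ka_iX_i$.

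For $i\le k$ we have $o_{s_i}(x)/\tau\to a_ix$ and $\Delta_{s_i}(x)\to|x|^p$, locally uniformly. The second limit uses $p<2$. By Eqn. (12), the coordinates $i>k$ contribute variance $o(\tau^2)$ to $O'$. Along a further subsequence, $O'/\tau\to Z$ almost surely.

Condition on $X_2,X_3,\dots$, and let $x_*$ solve $o_s(x_*)=-O'$. Then $x_*\to-Z$. At $X_1=x_*+v/\tau$ we have $|O|\le|v|$, because $o_s'\le\tau$. Recall that $\int e^{-(|v|-b)_+}dv=2(1+b)$. Fatou's lemma now gives

$$\liminf\tau\Omega(\delta)\ge2\,\mathbb E\Big[\phi(Z)\Big(1+|Z|^p+\sum_{i=2}^k|X_i|^p\Big)\Big]=2\Big(1+\frac{k-1}p\Big)\mathbb E\phi(Z).$$

The equality is the identity $\int Ue^{-U}=\frac{k-1}p\int e^{-U}$ on the hyperplane $a^\perp\subset\mathbb R^k$. It follows from the homogeneity of $U$.

Let $W$ be uniform on the unit ℓ_p ball of $\mathbb R^k$, and let $\nu$ be the density of $a\cdot W$. The number $\mathbb E\phi(Z)$ is the density of $\sum_{i\le k}a_iX_i$ at $0$. Integrating over the level sets of $U$, both in $a^\perp$ and in $\mathbb R^k$, gives

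$$\mathbb E\phi(Z)=\frac{\Gamma(1+(k-1)/p)}{\Gamma(1+k/p)}\,\nu(0).$$

The density $\nu$ is even, log-concave and supported on $[-\|a\|_{p'},\|a\|_{p'}]$. So $\nu(0)\ge1/(2\|a\|_{p'})$. Also $\liminf(R/s)^{p-1}\ge\|a\|_{p'}$. With Eqn. (9), we obtain

$$\liminf\tau\Omega(\delta)\ge\frac{\Gamma(2+(k-1)/p)}{\Gamma(1+k/p)\,\|a\|_{p'}},\qquad\limsup\tau\Omega_0(R)\le\frac1{\Gamma(1+1/p)\,\|a\|_{p'}}.$$

The ratio $\Gamma(2+(k-1)/p)/\Gamma(1+k/p)$ equals $1/\Gamma(1+1/p)$ at $k=1$. It is strictly increasing in $k$, because $\Gamma$ is strictly log-convex and $1-1/p>0$. For $k\ge2$ this contradicts $\Omega(\delta)<\Omega_0(R)$. $\square$

### D.3 Low confidence: case (b)

Let $R$ be small. Suppose first that $w\le1/2$. Then $s\ge R/2$ and $\bar\rho(s)\le C/R$. By Eqn. (7),

$$\mathbb EM'^2\le C\sum_{i\ge2}s_i^2\le CR^2w^{2/p}.$$

By Eqn. (9), $\Omega_0(s)-\Omega_0(R)\ge\phi(0)(R-s)\ge cRw$. Lemma D.1 therefore gives

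$$\Omega(\delta)-\Omega_0(R)\ge R(cw-Cw^{2/p}).$$

This is nonnegative for $w\le w_0$, where $w_0>0$ depends only on $p$.

If $w>w_0$, then $\|\theta\|_2^2\le\theta_1^{2-p}\le(1-w_0)^{(2-p)/p}<1$. Lemma D.2 gives $q(\delta)\ge\frac12-\phi(0)R\|\theta\|_2$. On the other hand, $\bar F_p(R)=\frac12-\phi(0)R+o(R)$. So $(\star)$ holds for all small $R$. $\square$

### D.4 Exponents near 2: case (c)

Let $\varepsilon=2-p$ be small. Both $\kappa R$ and $\Phi^{-1}(F_p(R))$ equal $\sqrt2R+O(\varepsilon)$. So Lemma D.2 proves $(\star)$ unless $\|\theta\|_2^2\ge1-C\varepsilon$, which we now assume. Since $\|\theta\|_2^2\le\theta_1^\varepsilon$, we get $\theta_1\ge c$. Put

$$\beta_i=\theta_i^p-\theta_i^2+\varepsilon\theta_i^2,\qquad\beta=\sum_{i\ge2}\beta_i .$$

Then $\beta\le C\varepsilon$ and $\beta_1\ge c\varepsilon$. We compare $\Omega(\delta)$ with the overlap of two densities,

$$\Lambda=\mathbb Ee^{D-|O|}=e^u\int\min\{\mu(x+\delta),\mu(x-\delta)\}\,dx .$$

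**Step 1: $\Lambda\ge\Omega_0(R)+c\beta$.** Let $\gamma$ be the function from Appendix C for the line through $X$ in direction $\theta$. Integrating along such lines gives

$$e^{-u}\Lambda=\mathbb E\left[\frac{\int_R^\infty e^{\gamma}\phi}{\int_0^\infty e^{\gamma}\phi}\right].$$

Let $\xi=\gamma(R)-\gamma(R/2)$. Since $\gamma$ is nondecreasing, the ratio in brackets is at least

$$\frac{\bar F_p(R)}{\frac12-(1-e^{-\xi})(F_p(R/2)-\frac12)}\ \ge\ 2\bar F_p(R)\big(1+c\min\{\xi,1\}\big).$$

Take $r\in[R/2,R]$ in Eqn. (11). If $|z_i|\ge2R$, then $V''\le p(1-\varepsilon)r^{-\varepsilon}$ on $[z_i-r\theta_i,z_i+r\theta_i]$. The $i$-th summand is then at least $pr^{p-1}\beta_i$.

Suppose $|X_1|\le1$, and write $z=X+t\theta$. If $|z_1|\ge2R$, the first summand is at least $c\beta_1\ge c'\beta$. Otherwise $|t|\le(2R+1)/\theta_1$. In that case $|X_i|\ge L$ implies $|z_i|\ge2R$, for a constant $L$. In both cases the sum is at least $c\sum_{i\ge2}\beta_i\mathbf 1\{|X_i|\ge L\}$. Hence

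$$\xi\ge c\,\mathbf 1\{|X_1|\le1\}\sum_{i\ge2}\beta_i\mathbf 1\{|X_i|\ge L\}.$$

For small $\varepsilon$ the right side is at most $1$, and its mean is at least $c'\beta$. This proves the claim.

**Step 2: $\Lambda-\Omega(\delta)\le C\varepsilon\beta$.** The even binomial coefficients $\binom p{2j}$ are nonnegative, and $\binom p2\ge1-2\varepsilon$. Therefore

$$\Delta_t(x)\le t^p-(1-2\varepsilon)t^2|x|^{-\varepsilon}\qquad(t\le|x|).\tag{13}$$

For $x=1$, $t\le1$ and $\varepsilon\le1/2$, this gives $\Delta_t(1)\le3\varepsilon t$. Also $o_t(1)\ge m_t(1)\ge(p-1)t\ge t/2$. By symmetry and homogeneity, $\Delta_t(x)\le6\varepsilon|o_t(x)|$ for all $t$ and $x$.

Since $\Delta_t(x)$ is nondecreasing in $|x|$, we may apply Eqn. (13) at $\bar x=\max\{|x|,R\}$. This gives

$$\Delta_{s_i}(x)\le R^p\big[\theta_i^p-\theta_i^2+\varepsilon\theta_i^2(2+\log(\bar x/R))\big],$$

so $\mathbb ED'\le C\beta$. By Eqn. (7), $\mathbb EO'^2\le C\sum_{i\ge2}\theta_i^2\le C\beta/\varepsilon$. Independence then gives

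$$\mathbb ED'^2\le(\mathbb ED')^2+36\varepsilon^2\,\mathbb EO'^2\le C\varepsilon\beta .$$

Because $D\le u$,

$$\Lambda-\Omega(\delta)=\mathbb E(e^{D-|O|}-1)_+\le e^u\,\mathbb E(D-|O|)_+ .$$

Condition on $X_2,\dots,X_d$. As functions of $X_1$, $D+O$ increases and $D-O$ decreases. They meet where $O=0$, at a value $D_*\le D'+6\varepsilon|O'|$. By Eqn. (8), each has conditional density at most $\bar\rho(s)\le C$. So each side of the meeting point contributes at most $\bar\rho(s)D_*^2/2$ to the conditional mean of $(D-|O|)_+$. Taking expectations proves the claim.

The two steps give $\Omega(\delta)\ge\Omega_0(R)+(c-C\varepsilon)\beta$. This is at least $\Omega_0(R)$ for small $\varepsilon$. $\square$

### D.5 Exponents near 1: case (d)

Let $p\le5/4$. For $a,b>0$ we have $(a+b)^{p-2}\le a^{p-7/4}b^{-1/4}$. Hence

$$|m_t(x)|=\int_0^{|x|}\!\!\int_0^tV''(a+b)\,db\,da\le C(p-1)\,t^{3/4}|x|^{p-3/4}.$$

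It follows that $\mathbb EM'^2\le C(p-1)^2w^{6/5}$.

If $w\le1/2$, then $\bar\rho(s)\le C/(p-1)$, and Eqn. (9) gives $\Omega_0(s)-\Omega_0(R)\ge c(p-1)w$. Lemma D.1 therefore proves $(\star)$ for $w\le w_0$, where $w_0>0$ depends only on $J$.

Now let $w>w_0$. By Eqn. (4), $O-D=M-S$, where $S=2\sum_i\Delta_{s_i}(X_i)\mathbf 1\{X_i<0\}$. Fix a small constant $\eta\le0.05$, so that $\mathbb P(X_1<-\eta)\ge0.47$. By Eqn. (7),

$$S\ge\sum_i\min\{s_i,\eta\}^p\,\mathbf 1\{X_i<-\eta\}.$$

If $s_2\ge\eta$, then $S\ge\eta^2$ with probability at least $1-0.53^2>0.7$. If $s_2<\eta$, the sum over $i\ge2$ has mean at least $0.47wR^p$ and variance at most $\eta wR^p$. For small $\eta$, it exceeds $wR^p/4$ with probability at least $0.7$. In both cases $\mathbb P(S\ge c)\ge0.7$.

Every $h$ with $\mathbb Eh(X)\ge1/2$ therefore has $\mathbb E[hS]\ge0.2c$. Using $e^v\ge1+v$ and Eqn. (10),

$$e^u\,\mathbb Eh(X-\delta)=\mathbb E[h\,e^{S-M}]\ge\tfrac12+0.2c-\mathbb E|M|\ge\tfrac12+0.2c-C(p-1).$$

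For $p$ close to $1$, this is at least $\frac12\ge\frac12\Omega_0(R)$, which proves $(\star)$. $\square$

## E Why the Level One Half and Why p ≤ 2

**The level cannot be lowered.** Let $1<p<2$ and $d=2$. Put $a=2^{-1/p'}(1,1)$ and $\delta=R\,2^{-1/p}(1,1)$. Then $\|a\|_{p'}=1$ and $a\cdot\delta=\|\delta\|_p=R$.

The density of $a\cdot X$ at $0$ is $2^{1/p'-1/p}\phi(0)<\phi(0)$. Take any $\alpha<1/2$ close enough to $1/2$, and define $t$ and $t'$ by $\bar F_p(t)=\mathbb P(a\cdot X>t')=\alpha$. Then $t'>t$. The test $h(x)=\mathbf 1\{a\cdot x>t'\}$ has mean $\alpha$, and

$$\mathbb Eh(X-\delta)\le\mathbb P(\|X\|_p>R+t')=e^{-(R+t')^p+O(\log R)}.$$

For the shift $Re_1$ the likelihood ratio is monotone in $x_1$. So the smallest value attained by a test of mean $\alpha$ is $\bar F_p(R+t)=e^{-(R+t)^p+O(\log R)}$. For large $R$, the diagonal is therefore worse than the axis at level $\alpha$.

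**The exponent cannot exceed 2.** Let $p>2$, $\delta=Rd^{-1/p}(1,\dots,1)$ and $h(x)=\mathbf 1\{\sum_ix_i>0\}$. Chebyshev's inequality gives

$$q(\delta)\le\mathbb EX_1^2\;R^{-2}d^{2/p-1},$$

which tends to $0$ as $d\to\infty$. No positive dimension-free radius exists in this range.
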